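# A Short Convergence Proof for Feasible Descent Methods with Exact Line Search in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zhu and Marcotte on feasible descent methods with exact line search for variational inequalities over bounded convex sets. One application of the mean value theorem yields convergence of the merit values when the derivative of the merit function is uniformly continuous, the rate $O(1/k)$ when it is Lipschitz continuous, and a linear rate when, in addition, the merit function grows quadratically and the search mapping is Lipschitz continuous. These are the assumptions used in the original proof. Two of them are not explicit in the original statement, and we show that neither can be omitted.

**Keywords:** variational inequalities, merit functions, exact line search, rates of convergence, Banach spaces

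## 1. Introduction

Let $C$ be a nonempty closed convex set in a reflexive Banach space $X$, and let $F$ map $C$ into the dual $X^*$. We consider the variational inequality of finding $x^*\in C$ such that

$$\langle F(x^*),x-x^*\rangle\ge 0\qquad\forall x\in C. \tag{1}$$

Let $\phi:C\to[0,\infty)$ be a merit function, that is, a continuously Gâteaux differentiable functional whose zeros are exactly the solutions of (1). Let $Y:C\to C$ leave every solution fixed. From $x^0\in C$, the feasible descent method with exact line search, also called the optimal stepsize rule, generates

$$d^k=Y(x^k)-x^k,\qquad t_k\in\arg\min_{t\in[0,1]}\phi(x^k+td^k),\qquad x^{k+1}=x^k+t_kd^k. \tag{2}$$

The directions are subject to the descent condition

$$\langle\phi'(x^k),d^k\rangle\le-\phi(x^k)\qquad\forall k\ge0. \tag{3}$$

The main theorem of Zhu and Marcotte [7, Theorem 1] gives the convergence of this method, a sublinear rate and a linear rate. Each has its own proof. The first is an $\epsilon$–$\delta$ argument. The second minimizes a quadratic majorant over $[0,1]$, distinguishes two cases and invokes a lemma of Polyak on recursive inequalities. The third returns to the majorant with another step.

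Related arguments have been refined for the Frank–Wolfe method, where the optimality gap satisfies (3). Xu [6, Theorem 3.2] treats uniformly continuous derivatives by means of a null sequence of trial steps and a lemma on sequences. The usual short proof of the rate $O(1/k)$ inserts the step $2/(k+2)$ in the majorant and proceeds by induction, leaving linear rates to a separate estimate (see Jaggi [2] and, recently, Richtárik and Tovmasyan [5, Section 4]). Peña [3, Theorem 1] obtains both rates from one recursion, using a truncated minimizer, two regimes and a lemma on sequences.

In all of these proofs, the exact step is compared with a trial step that does not depend on the outcome of the line search. We choose the trial step afterwards, as

$$\tau_k=1-\left(\frac{\phi(x^{k+1})}{\phi(x^k)}\right)^2.$$

This step lies in $[0,1]$, so it needs no truncation. It involves no smoothness constant, so it serves for all three conclusions. The majorant, its minimization, the two cases and the lemmas on sequences all disappear.

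Two ingredients are classical. The mean value theorem is applied at an unsuccessful trial step in the standard analysis of the Armijo rule [1, Section 1.2], and it is also the starting point in [7]. Summing the increments of reciprocals is a familiar route to sublinear rates; see for instance Pokutta [4, proof of Theorem 3.5], where the increments are bounded in two cases. Our contribution is the choice of $\tau_k$, which we have not seen elsewhere, and the resulting single argument.

The hypotheses call for a comment. The statement in [7] opens by assuming only that $\phi'$ is continuous. Its proof uses uniform continuity on $C$ (after equation (23) there), which does not follow from boundedness in infinite dimension. The proof of part (iii) also retains the Lipschitz continuity of $\phi'$ from part (i) (before equation (36) there). We state these two assumptions and add no other. Section 2 contains the whole proof, and Section 3 shows that the theorem is false without them. The results of [7] on other stepsize rules are not considered.

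As in [7], a weak cluster point is the weak limit of a subsequence, and we use the following notion.

*Definition 1.* The functional $\phi$ is subweakly continuous on $C$ if every sequence in $C$ with weak limit $\bar x\in C$ has a subsequence along which $\phi$ tends to $\phi(\bar x)$.

## 2. Convergence analysis under exact line search

**THEOREM 1** (Zhu and Marcotte [7]) *Let $C$ be bounded, with diameter $D$, and let $\phi'$ be uniformly continuous on $C$. If $\{x^k\}$ satisfies (2) and (3), then $\phi(x^k)\to0$. Moreover:*

- (i) *If $\phi$ is subweakly continuous on $C$, every weak cluster point of $\{x^k\}$ solves (1). If $\phi'$ is Lipschitz continuous on $C$ with constant $L>0$, then $\phi(x^k)\le 4LD^2/k$ for all $k\ge1$.*

- (ii) *The sequence $\{x^k\}$ converges in norm to a solution $x^*$ if, for some $p,\nu>0$,*
$$\phi(x)\ge\nu\|x-x^*\|^p\qquad\forall x\in C. \tag{4}$$

- (iii) *Let a solution $x^*$ satisfy (4) with $p=2$, and let $\phi'$ and $Y$ be Lipschitz continuous on $C$ with constants $L>0$ and $L_Y$. Set $M=4L(1+L_Y)^2/\nu$ and $\gamma=M/(1+M)\in(0,1)$. Then $x^*$ is the only solution and, for all $k\ge0$,*
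$$\phi(x^{k+1})\le\gamma\,\phi(x^k),\qquad \|x^k-x^*\|\le\gamma^{k/2}\sqrt{\phi(x^0)/\nu}.$$

**Proof:** The numbers $u_k=\phi(x^k)$ are nonnegative and nonincreasing. Consider any $k$ with $u_{k+1}>0$. By (3) the decrease is strict, so $r_k=u_{k+1}/u_k$ and $\tau_k=1-r_k^2$ lie in $(0,1)$. The mean value theorem and the optimality of $t_k$ give a point $z^k\in C$ between $x^k$ and $x^k+\tau_kd^k$ such that

$$\langle\phi'(z^k),d^k\rangle=\frac{\phi(x^k+\tau_kd^k)-u_k}{\tau_k}\ge\frac{u_{k+1}-u_k}{1-r_k^2}=-\frac{u_k}{1+r_k}.$$

Subtracting (3) gives $\langle\phi'(z^k)-\phi'(x^k),d^k\rangle\ge u_{k+1}/(1+r_k)$. Since $1+r_k\le2$, we obtain

$$u_{k+1}\le2\|d^k\|\,\|\phi'(z^k)-\phi'(x^k)\|,\qquad \|z^k-x^k\|\le2(1-r_k)\|d^k\|. \tag{5}$$

If $u_k$ had a positive limit, then $r_k\to1$. As $\|d^k\|\le D$, (5) would give $z^k-x^k\to0$ and then, by uniform continuity, $u_{k+1}\to0$, a contradiction. Hence $u_k\to0$.

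(i) A weak cluster point $\bar x$ lies in the closed convex set $C$, and subweak continuity gives $\phi(\bar x)=\lim u_k=0$. If $\phi'$ is Lipschitz continuous, (5) yields

$$u_{k+1}\le4L\|d^k\|^2(1-r_k). \tag{6}$$

Thus $1/u_{k+1}-1/u_k=(1-r_k)/u_{k+1}\ge1/(4LD^2)$. Whenever $u_n>0$, summing over $k<n$ gives $1/u_n\ge n/(4LD^2)$.

(ii) We have $\nu\|x^k-x^*\|^p\le u_k\to0$.

(iii) By (4), $\phi$ vanishes only at $x^*$. Since $Y(x^*)=x^*$, we have $\|d^k\|\le(1+L_Y)\|x^k-x^*\|$, so $4L\|d^k\|^2\le Mu_k$ by (4). Dividing (6) by $u_k$ gives $r_k\le M(1-r_k)$, that is, $u_{k+1}\le\gamma u_k$. This last inequality also holds when $u_{k+1}=0$. Therefore $\nu\|x^k-x^*\|^2\le u_k\le\gamma^ku_0$. ■

**Remark.** The step $\tau_k$ is the one at which the linear model $(1-t)u_k$ reaches $r_k^2u_k$, and so promises the observed contraction twice over. Exact line search shows that this value is not attained, and (5) measures how much $\phi'$ must have changed on the way. The price of the common argument is a constant: $4LD^2/k$ replaces the classical Frank–Wolfe bound $2LD^2/(k+2)$.

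## 3. Necessity of the regularity assumptions

The two examples below play no part in the proof. They show that the assumptions we made explicit cannot be deleted.

### 3.1. Uniform continuity of the derivative

**PROPOSITION 1** *There is an instance of (1)–(3) in which $C$ is bounded, $\phi$ is continuously differentiable and weakly continuous on $C$, (4) holds with $p=2$ and $Y$ is Lipschitz continuous, but $\phi(x^k)\to1$ and $\{x^k\}$ converges weakly to a point that does not solve (1).*

**Proof:** Let $X=\ell^2$, with unit vectors $e_0,e_1,\dots$, and take

$$C=\Big\{x: x_j\ge0\ \ \forall j,\ \ \sum_{j\ge0}x_j\le1\Big\},\qquad F(x)=x-e_0.$$

The only solution is $e_0$. Put $\phi=\psi^2$, where

$$\psi(x)=1-x_0+\sum_{j\ge1}x_jh_j(x_{j+1}),\qquad h_j(s)=2^{-j}\big(2-\tanh(2^{j+1}s)\big).$$

We have $2^{-j}<h_j<3\cdot2^{-j}$ and $|h_j'|\le2$. The series of gradients

$$-e_0+\sum_{j\ge1}\big(h_j(x_{j+1})e_j+x_jh_j'(x_{j+1})e_{j+1}\big)$$

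has a tail, from index $N$ on, of norm at most $6\cdot2^{-N}+2(\sum_{j\ge N}x_j^2)^{1/2}$. It therefore converges uniformly on compact sets, and $\psi$ is continuously differentiable. On $C$, $\psi$ is a uniform limit of weakly continuous functions, hence weakly continuous. For $x\in C$ we also have

$$\|x-e_0\|^2\le(1-x_0)^2+\Big(\sum_{j\ge1}x_j\Big)^2\le2(1-x_0)^2\le2\phi(x).$$

As $\phi(e_0)=0$, $\phi$ is a merit function satisfying (4) with $p=2$.

Let $Y$ be the linear isometry with $Ye_0=e_0$ and $Ye_j=e_{j+1}$ for $j\ge1$. It maps $C$ into $C$. For $j\ge1$,

$$\psi\big((1-t)e_j+te_{j+1}\big)=1+2^{-j}+(1-t)\big(h_j(t)-2^{-j}\big).$$

The only minimizer on $[0,1]$ is $t=1$, and the slope at $t=0$ is $-2-2^{-j}\le-\psi(e_j)$. From $x^0=e_1$, the method thus produces $x^k=e_{k+1}$, and (3) holds. These iterates converge weakly to $0\ne e_0$, and $\phi(x^k)=(1+2^{-k})^2\to1$. ■

**Remark.** Imposing the descent condition at every point of $C$ does not rescue parts (i) and (ii), which ask no continuity of $Y$. Redefine $Y(x)=e_0$ for $x\notin\{e_1,e_2,\dots\}$; the iterates are unchanged. From $\cosh^2\sigma\ge1+\sigma^2\ge2\sigma$ we get $sh_j'(s)\ge-h_j(s)/2$. Hence $\langle\psi'(x),e_0-x\rangle\le-\psi(x)/2$, and so $\langle\phi'(x),e_0-x\rangle\le-\phi(x)$ on $C$.

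### 3.2. Lipschitz continuity of the derivative

**PROPOSITION 2** *There is an instance satisfying all hypotheses of Theorem 1(iii), except that $\phi'$ is only uniformly continuous, for which $\sup_k\phi(x^{k+1})/\phi(x^k)=1$.*

**Proof:** Take $C=[0,1]\subset\mathbb R$, $F(x)=x$ and $Y(x)=x/2$, so that $x^*=0$. Let $I_k=[2^{-k-1},2^{-k}]$. Choose a continuous $g$ on $[0,1]$, with $0<g(x)\le x$ for $x>0$, such that $g(x)=x$ on $I_k$ for even $k$ and $\int_{I_k}g\le8^{-k}$ for odd $k$. Set $\phi(x)=\int_0^xg$.

Each $x\in(0,1]$ satisfies $x/4<2^{-k}\le x$ for some even $k$. Hence

$$\frac{3}{128}x^2\le\frac38\,4^{-k}=\int_{I_k}g\le\phi(x)\le\frac{x^2}{2},$$

which gives (4) with $p=2$. Since $\phi$ is strictly increasing, the iterates from $x^0=1$ are $x^k=2^{-k}$. They satisfy (3), because $\phi'(x^k)d^k=-(x^k)^2/2\le-\phi(x^k)$. Along odd $k$, however,

$$0\le1-\frac{\phi(x^{k+1})}{\phi(x^k)}\le\frac{8^{-k}}{(3/128)\,4^{-k}}\to0.\qquad■$$
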